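# Three arms versus four in a bandit type problem

Claude

*Autonomous unpublished manuscript*

Let $\Delta$ be the unit simplex of $\mathbf R^{d+1}$, with vertices $e^0,\dots,e^d$ (the *arms*), and let $f=(f_0,\dots,f_d):\Delta\to\mathbf R^{d+1}$ be continuous. A *strategy* is a sequence $X=(X_1,X_2,\dots)$ of arms. Writing $f_{e^i}=f_i$, its frequencies and its payoff are

$$\bar X_n=\frac{X_1+\dots+X_n}{n},\qquad Q(X)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n f_{X_{k+1}}(\bar X_k).$$

Put $q(x)=\langle x,f(x)\rangle$ and $Q^*=\max_\Delta q$. Benaïm and Ben Arous (2003, Theorem 4) proved that $Q(X)=q(x)$ whenever $\bar X_n\to x$. The best IID play therefore earns $Q^*$, and the *gain*

$$G(f)=\sup_X Q(X)-Q^*$$

is nonnegative. They also proved that $G(f)=0$ when $f$ has a *gradient structure*, which means that the 1-form

$$\omega_x(v)=\langle f(x),v\rangle,\qquad x\in\Delta,\quad v\in E=\Big\{v:\sum_i v_i=0\Big\},$$

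is exact. For two arms this is automatic. From three arms on, an arbitrarily small change of the payoffs can destroy it, and they gave examples with $G(f)>0$. This suggests a question.

*Does IID play remain optimal when the payoffs are slightly perturbed?*

From now on $f$ is $C^2$ unless stated otherwise. We write $D_i\varphi(x)=D\varphi(x)(e^i-x)$ and

$$\Omega_x(u,v)=d\omega_x(u,v)=\langle Df(x)u,v\rangle-\langle Df(x)v,u\rangle .$$

Let $x^*$ be a maximizer of $q$, let $I$ be its support, and let $m=|I|$. Let $E_I$ be the space of vectors of $E$ supported in $I$. We call $x^*$ *nondegenerate* if $D_jq(x^*)<0$ for $j\notin I$ and $D^2q(x^*)$ is negative definite on $E_I$. We call $f$ *regular* if $x^*$ is unique and nondegenerate and if, when $m\ge3$, the numbers $f_i(x^*)$, $i\in I$, are not all equal. For instance, $f_i(x)=2z_i-x_i$ is regular and has a gradient structure if $z$ is an interior point of $\Delta$ other than the barycenter. Finally set

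$$N=\{v\in E_I:\omega_{x^*}(v)=0\},\qquad \kappa(f)=\max\{\Omega_{x^*}(u,v):u,v\in N,\ |u|,|v|\le1\}.$$

**Theorem 1.** *Let $f^0$ be regular and have a gradient structure. There are a $C^2$ neighborhood $\mathscr U$ of $f^0$ and constants $c,C>0$ such that every $f\in\mathscr U$ is regular, with the same support $I$, and*

$$c\,\kappa(f)^2\le G(f)\le C\,\kappa(f)^2. \tag{1}$$

*Moreover:*

(a) *If $m\le3$, then $G(f)=0$ for every $f\in\mathscr U$.*

(b) *If $m\ge4$, then $G(f)>0$ on an open dense subset of $\mathscr U$.*

So the dividing line lies between three and four arms in use, although the gradient structure stops being automatic after two. Near $f^0$, and for $m\ge2$, IID play is optimal exactly when $(m-2)(m-3)/2$ scalar equations hold at the single point $x^*$.

The earlier results known to us that give $G(f)=0$ all concern gradient structures. Pagès (2005) obtained a short proof of the theorem of Benaïm and Ben Arous from a variant of Kronecker's lemma. Ashkenazi-Golan, Karos and Lehrer (2025) study payoffs where $f_i$ depends on $x_i$ alone, so that $\omega$ is again exact. Two of our tools have classical sources. Testing a steady state against small oscillations is standard in periodic control (Bittanti, Fronza and Guardabassi, 1973; Colonius, 1988). The link between the absence of profitable cycles and integrating factors comes from thermodynamics (Carathéodory, 1909) and from Ville's axiom in consumer theory (Hurwicz and Richter, 1979). Here the frequencies move at bounded speed, and this imposes an additional inequality on the integrating factor.

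Section 1 gives applications to repeated games. Section 2 proves Theorem 1. Section 3 treats payoffs that need not be close to a gradient structure. It gives a necessary condition of index type and, for affine payoffs, the exact replacement for the gradient hypothesis.

## 1. Playing against fictitious play and imitation

Consider a finite two-player game, repeated infinitely often. Player 1 has actions $0,\dots,d$ and payoff matrix $A$. Player 2 follows a *fictitious-play type strategy* in the sense of Benaïm and Ben Arous: at time $n+1$ he draws his action from $\Psi(\bar X_n)$, where $X$ is the sequence of actions of player 1.

Set $f=A\Psi$. Whatever player 1 does, the differences between her payoff at time $n+1$ and $f_{X_{n+1}}(\bar X_n)$ are bounded martingale increments. The lower limit of her average payoff is thus $Q(X)$ almost surely. If $G(f)=0$, an IID sequence is a best reply. If $G(f)>0$, no strategy with convergent frequencies is a best reply.

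Suppose first that player 2 has payoff matrix $B$ and uses logit fictitious play with a fixed parameter $s>0$:

$$\Psi_k(x)=\frac{\exp(s(B^Tx)_k)}{\sum_l\exp(s(B^Tx)_l)} .$$

In a zero-sum game $(A^0,-A^0)$, the resulting map $f^0$ is the gradient of $-s^{-1}\log\sum_k\exp(-s((A^0)^Tx)_k)$. Hence it has a gradient structure.

**Corollary 1.** *Suppose that $f^0$ is regular and that its optimal mixture uses $m$ actions.*

(i) *If $m\le3$, then in every game close to $(A^0,-A^0)$ player 1 has an IID best reply to logit fictitious play.*

(ii) *If $m\ge4$, then in an open dense set of games close to $(A^0,-A^0)$ she has no best reply with convergent frequencies.*

Proof: The map $(A,B)\mapsto f$ is continuous into $C^2$. Theorem 1 gives (i) and the openness in (ii).

For density, observe that $D\Psi(x^*)$ is injective on $E_I$. Indeed, if $D\Psi(x^*)u=0$ then $B^Tu$ has equal coordinates. Then $\Psi$ is constant and $q$ is affine along $x^*+\mathbf Ru$, so $u=0$ by nondegeneracy. Also $\Psi(x^*)\notin D\Psi(x^*)E_I$, since its coordinates sum to one. By choosing a matrix $A'$ we can therefore prescribe the value of $g=A'\Psi$ at $x^*$ and its derivative along $E_I$. Prescribe them as in (10) below. If $\kappa(f)=0$, the proof of Theorem 1(b) shows that the game $(A+\epsilon A',B)$ has positive gain for small $\epsilon\ne0$. **QED**

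Both cases occur. If $A^0$ is the identity matrix, $q(x)$ is an average of the $x_k$ with weights decreasing in $x_k$. The barycenter is then its unique maximizer, and it is nondegenerate. Now take $A^0=\mathrm{diag}(w)$ with the $w_k$ close to 1 and not all equal. The maximizer remains unique, interior and nondegenerate, and there $\partial_kq=f_k\,(1-s(w_kx_k-q))$ does not depend on $k$. If the $f_k=w_k\Psi_k$ were all equal, the $w_kx_k$ would be equal, hence the $\Psi_k$, hence the $w_k$. So $f^0$ is regular with $m=d+1$.

Deng, Schneider and Sivan (2019) and Ahmadi, Blum, Chakarov and Dutz (2026) show that nonstationary play can profit from learners of this general kind when payoffs are counted at one terminal date. The criterion $Q$ demands an advantage at all large dates.

Suppose next that the game is symmetric and that player 2 copies a uniformly chosen past action of player 1, so that $\Psi(x)=x$. Let $A_{ij}$ now be the payoff of $i$ against $j$ minus the payoff of $j$ against $i$. Then $A$ is antisymmetric, $f(x)=Ax$ and $q=0$. We call the imitator *unbeatable* if $G(f)=0$.

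**Theorem 2.** *The imitator is unbeatable if and only if there are numbers $r_i\in\mathbf R$ and $\ell_i\in[1,2]$ such that*

$$A_{ij}=\ell_i\ell_j(r_i-r_j)\quad\text{for all } i,j. \tag{2}$$

The proof is at the end of Section 3. For tit-for-tat, which copies the last action, Duersch, Oechssler and Schipper (2014) obtain the narrower class $A_{ij}=r_i-r_j$ of exact potential games. (Their notion of unbeatability is stricter, but the cycle in their proof beats tit-for-tat in our sense too.) That class is also the one in which $Ax$ has a gradient structure. Matrices of the form (2) with arbitrary positive $\ell_i$ appear in the rating model of Bertrand, Czarnecki and Gidel (2023), who call $r_i$ strength and $\ell_i$ consistency.

With three actions and $A_{10},A_{21}>0$, condition (2) reduces to $\ell_1A_{20}=\ell_2A_{10}+\ell_0A_{21}$. The imitator is therefore unbeatable exactly when

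$$\frac12\le\frac{A_{20}}{A_{10}+A_{21}}\le2 .$$

Take the game in which the larger number wins, $A_{ij}=\mathrm{sign}(i-j)$. With three numbers the imitator is unbeatable, although there is no gradient structure. With four he can be beaten, because $A$ is invertible while (2) has rank at most two.

## 2. Proof of Theorem 1

We start with a general upper bound on $Q$. Since

$$f_i(x)=q(x)+\omega_x(e^i-x), \tag{3}$$

the gradient theorem of Benaïm and Ben Arous is the case $\lambda=V=0$, $dU=\omega$.

**Theorem 3.** *Let $f$ be continuous, let $K\subset\Delta$ be compact, and let $c\in\mathbf R$. Let $\lambda,U,V$ be $C^1$ functions on a neighborhood of $K$ in $\Delta$. Suppose that for all $x,x'\in K$ and all $i$:*

(i) $\lambda(x)+D_i\lambda(x)\ge0$;

(ii) *if $\lambda(x)=\lambda(x')$ and $V(x)>V(x')$, then $U(x)\ge U(x')$;*

(iii) $f_i(x)\le c+D_iU(x)+\lambda(x)D_iV(x)$.

*Then $Q(X)\le c$ for every $X$ such that $\bar X_n\in K$ for all large $n$.*

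Condition (i) says that, to first order, $n\lambda(\bar X_n)$ never decreases. When $U=0$, this weight plays the part that $n$ plays in the argument of Pagès.

Proof: Put $Y_n=\frac1n\sum_{k=1}^{n-1}f_{X_{k+1}}(\bar X_k)$ and $F_i(x,y)=(e^i-x,\ f_i(x)-y)$. Then $Q(X)=\liminf Y_n$ and

$$(\bar X_{n+1},Y_{n+1})-(\bar X_n,Y_n)=\frac1{n+1}F_{X_{n+1}}(\bar X_n,Y_n). \tag{4}$$

Suppose that $Q(X)>c$. After subtracting a constant from all the $f_i$, we may assume that $c=-\delta<0<Q(X)$. For some $R$, the sequence $(\bar X_n,Y_n)$ eventually stays in $K'=K\times[0,R]$. We shall construct a function that increases along every $F_i$ on $K'$.

Define $\pi(x,y)=(\lambda(x),\ U(x)+\lambda(x)V(x)-y)$. We claim that there is a smooth compactly supported $\tau:\mathbf R^2\to\mathbf R$ such that

$$y+\big(V(x)-\tau(\pi(x,y))\big)D_i\lambda(x)>-\delta/2\qquad\text{on }K',\text{ for all }i. \tag{5}$$

Fix $z\in\pi(K')$. Let $(x',y')$ minimize $V$ on the compact fiber $K'\cap\pi^{-1}(z)$, and set $\tau_z=V(x')$. Every $(x,y)$ in this fiber satisfies

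$$y\ge\lambda(x)(V(x)-\tau_z).$$

This is clear if $V(x)=\tau_z$. Otherwise it follows from (ii), because

$$y\ge y-y'=U(x)-U(x')+\lambda(x)(V(x)-\tau_z).$$

By (i) we get, on the fiber,

$$y+(V(x)-\tau_z)D_i\lambda(x)\ge(V(x)-\tau_z)(\lambda(x)+D_i\lambda(x))\ge0 .$$

By compactness, $z$ has a neighborhood $O_z$ such that the constant $\tau_z$ satisfies (5) on $K'\cap\pi^{-1}(O_z)$. Inequality (5) is affine in $\tau$. Gluing finitely many of these constants with a partition of unity on $\pi(K')$ proves the claim.

Let $H(\sigma,u)$ be the value at time $0$ of the solution of $du/d\sigma=\tau(\sigma,u)$ through $(\sigma,u)$. Then $H$ is smooth, $H_u>0$ and $H_\sigma=-\tau H_u$. For $W=H\circ\pi$, (iii) and (5) give

$$DW\cdot F_i=H_u\,\big[D_iU+\lambda D_iV-f_i+y+(V-\tau)D_i\lambda\big]\ge H_u\,\delta/2$$

on $K'$. The right side is at least $2\epsilon$ for some $\epsilon>0$. Since $DW$ is uniformly continuous near $K'$, (4) shows that $W(\bar X_n,Y_n)$ increases by at least $\epsilon/(n+1)$ at every sufficiently late step. This is impossible, as $W$ is bounded on $K'$. **QED**

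For a maximizer $x^*$ with support $I$ we write

$$a=\omega_{x^*},\qquad \Omega=\Omega_{x^*},\qquad r(x)=\sum_{j\notin I}x_j .$$

Let $\Pi:E\to E_I$ be the projection whose kernel is spanned by the vectors $e^j-x^*$, $j\notin I$. Thus

$$x-x^*=\Pi(x-x^*)+\sum_{j\notin I}x_j(e^j-x^*). \tag{6}$$

For linear forms, $(\eta\wedge a)(u,v)=\eta(u)a(v)-\eta(v)a(u)$.

**Lemma 1.** *Let $f^0$ be regular. There are a neighborhood $\mathscr U$ of $f^0$ and $c_0>0$ such that every $f\in\mathscr U$ is regular, with the same support $I$, and*

$$Q^*-q(x)\ge c_0\big(|x-x^*|^2+r(x)\big)\quad\text{on }\Delta. \tag{7}$$

*The point $x^*$ depends continuously on $f$. In a fixed ball, it is the only critical point of the restriction of $q$ to the face $\{r=0\}$.*

Proof: Take a small ball around the maximizer for $f^0$. For $f$ near $f^0$, on this ball, the $D_jq$ with $j\notin I$ are uniformly negative and $D^2q$ is uniformly negative definite on $E_I$. If $f$ is close enough to $f^0$, then $Q^*-q$ is bounded below by a positive constant outside the ball.

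A maximizer with $x_j>0$ satisfies $D_jq=0$, so all maximizers have support $I$. Strict concavity on the face gives uniqueness, and continuity follows. The remaining requirement for regularity is an open condition.

Inside the ball, put $u=\Pi(x-x^*)$. Taylor's formula and (6) give

$$q(x)-Q^*\le-c(r+|u|^2)+Cr(|u|+r).$$

If the ball was chosen small enough, this implies (7). **QED**

### Proof of the upper bound

The idea is to absorb all of $\Omega$ on $E_I$, except its restriction to $N$, into an affine integrating factor. Let $\delta=\|f-f^0\|_{C^2}$, and let $dV^0$ be the 1-form of $f^0$. Constants $C$ do not depend on $f\in\mathscr U$. Since $dV^0$ is closed, $|\Omega|\le C\delta$.

Suppose $m\ge3$. The norm of $a$ on $E_I$ is bounded away from zero. So the vector $u_0\in E_I$ orthogonal to $N$ with $a(u_0)=1$ is bounded. Put $\eta=\Omega(\cdot,u_0)$, so that $|\eta|\le C\delta$. For $v\in E_I$, the orthogonal projection of $v$ on $N$ is $v_N=v-a(v)u_0$. Expanding gives $\Omega(u,v)=\Omega(u_N,v_N)+(\eta\wedge a)(u,v)$. With $\kappa=\kappa(f)$, we obtain

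$$|(\Omega-\eta\wedge a)(u,v)|\le\kappa|u||v|\qquad(u,v\in E_I). \tag{8}$$

If $m\le2$, then $\Omega$ vanishes on $E_I$ and (8) holds with $\eta=0$.

Set $\lambda(x)=1+\eta(x-x^*)$. For small $\delta$ it takes values in $[1/2,2]$ on $\Delta$, and $\lambda+D_i\lambda=\lambda(e^i)>0$. The 1-form

$$\beta=\omega/\lambda-dV^0$$

has $C^2$ norm at most $C\delta$. Its derivative $b(u,v)=(D\beta(x^*)u)(v)$ satisfies

$$b(u,v)-b(v,u)=(\Omega-\eta\wedge a)(u,v).$$

Define a symmetric form on $E$ by

$$h(u,v)=b(\Pi u,v)+b(\Pi v,u)-\tfrac12\big[b(\Pi u,\Pi v)+b(\Pi v,\Pi u)\big].$$

Then $|h|\le C\delta$. For $u\in E_I$ and $v\in E$, (8) gives

$$|b(u,v)-h(u,v)|=\tfrac12|b(u,\Pi v)-b(\Pi v,u)|\le C\kappa|u||v| .$$

Let $P(x)=\beta_{x^*}(x-x^*)+\frac12h(x-x^*,x-x^*)$. By Taylor's formula and (6),

$$|\beta_x-dP_x|\le C\kappa|x-x^*|+C\delta\big(|x-x^*|^2+r(x)\big)$$

on all of $\Delta$. Put $V=V^0+P$. Once $\mathscr U$ is small enough, (3) and (7) yield

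$$
\begin{aligned}
f_i(x)-\lambda(x)D_iV(x)&=q(x)+\lambda(x)(\beta_x-dP_x)(e^i-x)\\
&\le Q^*+C\kappa|x-x^*|-\tfrac12c_0|x-x^*|^2\\
&\le Q^*+C'\kappa^2 .
\end{aligned}
$$

Theorem 3, with $K=\Delta$ and $U=0$, gives $G(f)\le C'\kappa^2$.

### Proof of the lower bound

We make the frequencies run around a small loop in logarithmic time.

**Lemma 2.** *Let $x:\mathbf R\to\Delta$ be continuous, periodic and piecewise affine, with $\theta=x+\dot x\in\Delta$ almost everywhere. Let $y$ be the bounded solution of $\dot y+y=\langle f(x),\theta\rangle$. There is a strategy $X$ with $\bar X_n-x(\log n)\to0$ and $Q(X)=\min y$.*

Proof: The path $z(t)=t\,x(\log t)$ has derivative $\theta(\log t)$, so $\theta_k=z(k+1)-z(k)$ lies in $\Delta$. Draw the $X_{k+1}$ independently with means $\theta_k$. By the strong law, almost surely,

$$\bar X_n-x(\log n)\to0\quad\text{and}\quad\frac1n\sum_{k<n}\langle f(x(\log k)),X_{k+1}-\theta_k\rangle\to0 .$$

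For such a realization, uniform continuity of $f$ gives

$$Y_n=\frac1n\int_1^n\langle f(x(\log t)),\theta(\log t)\rangle\,dt+o(1)=y(\log n)+o(1).$$

As $y$ is continuous and periodic and $\log(n+1)-\log n\to0$, the lower limit is $\min y$. **QED**

**Lemma 3.** *Let $x^*$ be any maximizer of $q$. Let $\xi:\mathbf R\to E_I$ be continuous, $T$-periodic and piecewise affine, and put*

$$\gamma=\frac1T\int_0^T\Big[\tfrac12\Omega(\xi,\xi')-a(\xi)\Big]dt+\min a(\xi).$$

*Let $0<\epsilon\le1$ be such that $x^*+\epsilon\xi$ and $x^*+\epsilon\xi+\xi'$ stay in $\Delta$. Then there is a strategy $X$ with $\limsup|\bar X_n-x^*|\le\epsilon\max|\xi|$ and*

$$Q(X)\ge Q^*+\gamma\epsilon-C\epsilon^2 .$$

*Here $C$ depends only on $d$ and on upper bounds for $\|f\|_{C^2}$, $T$ and $\max|\xi|$.*

Proof: Apply Lemma 2 to $x(t)=x^*+\epsilon\xi(t/\epsilon)$. Put $J(u,v)=\langle Df(x^*)u,v\rangle$. Since $Dq(x^*)$ vanishes on $E_I$ and $|\xi'|\le\sqrt2$,

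$$\langle f(x),\theta\rangle=q(x)+\langle f(x),\xi'\rangle=Q^*+a(\xi')+\epsilon J(\xi,\xi')+O(\epsilon^2).$$

The symmetric part of $J$ contributes nothing over a period. Hence the mean of $J(\xi,\xi')-a(\xi)$ is $\gamma_0=\gamma-\min a(\xi)$. Let $\rho$ be the periodic function with $\rho(0)=0$ and $\rho'=J(\xi,\xi')-a(\xi)-\gamma_0$. Set

$$w(t)=Q^*+\epsilon\big(\gamma_0+a(\xi(t/\epsilon))\big)+\epsilon^2\rho(t/\epsilon).$$

Then $\dot w+w=\langle f(x),\theta\rangle+O(\epsilon^2)$. Both $w$ and $y$ are bounded on $\mathbf R$, so $y-w=O(\epsilon^2)$. Finally, $\min w=Q^*+\gamma\epsilon+O(\epsilon^2)$. **QED**

If $\xi$ runs once around the parallelogram with successive vertices $0,u,u+v,v$, at any speed, then

$$\frac12\int_0^T\Omega(\xi,\xi')\,dt=\Omega(u,v). \tag{9}$$

Choose $u,v\in N$ of norm at most one with $\Omega(u,v)=\kappa$. Choose $L$ such that $x_i^*\ge2/L$ for all $i\in I$ and all $f\in\mathscr U$. Run each side in time $L$. Then $a(\xi)=0$, so $\gamma=\kappa/(4L)$, and Lemma 3 applies for every $\epsilon\le1/(2L)$. As $\kappa$ is bounded on $\mathscr U$, we may take $\epsilon$ to be a small fixed multiple of $\kappa$. This gives $G(f)\ge c\kappa^2$ and completes the proof of (1).

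### Proof of parts (a) and (b)

If $m\le3$, regularity gives $\dim N\le1$. Hence $\kappa=0$ on $\mathscr U$, which proves (a).

Let $m\ge4$, so that $\dim N=m-2\ge2$. The space $N$ varies continuously with $f$, so $\kappa$ is continuous and $\{\kappa>0\}$ is open. Suppose $\kappa(f)=0$. Since $x^*\notin E$, there are linear forms $\varphi,\psi$ on $\mathbf R^{d+1}$ that vanish at $x^*$ and are independent on $N$. Identify them with vectors, and let $g$ be any $C^2$ map with

$$g(x^*)=0,\qquad Dg(x^*)u=\varphi(u)\psi-\psi(u)\varphi\quad(u\in E_I). \tag{10}$$

One choice is $g(x)=\varphi(x)\psi-\psi(x)\varphi$. The point $x^*$ is critical for $\langle x,g(x)\rangle$ on the face. By Lemma 1 it is still the maximizer for $f+\epsilon g$ when $\epsilon$ is small. The space $N$ is unchanged, and the restriction of $\Omega$ to $N$ becomes $2\epsilon\,\varphi\wedge\psi$. So $\kappa(f+\epsilon g)>0$ for small $\epsilon\ne0$, and (b) follows from (1). **QED**

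Remarks: • Lemma 3 shows why three arms are special. On a triangular face, a loop that encloses area must leave the line $N$. The running average $Y_n$ then oscillates with amplitude of order $\epsilon$, and $Q$ records the bottom of the oscillation. A small $\Omega$ cannot make up for this. With four arms, a loop can enclose area inside $N$.

• The last requirement in the definition of regularity cannot be dropped from (a). If $m=3$ and the three payoffs $f_i^0(x^*)$ are equal, then $N=E_I$ is a plane. The linear choice of $g$ above leaves $q$ unchanged, and Lemma 3 gives $G(f^0+\epsilon g)>0$ for all $\epsilon\neq0$.

## 3. Far from gradient structures

Let $f$ be any $C^2$ map and $x^*$ any maximizer of $q$. Call $x^*$ *locally unbeatable* if it has a neighborhood such that $Q(X)\le Q^*$ whenever $\bar X_n$ eventually stays in it. For $i,j\in I$ put

$$a_i=f_i(x^*)-Q^*,\qquad M_{ij}=D_if_j(x^*)-D_jf_i(x^*).$$

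When $\bar X_n=x^*$, playing $i$ and then $j$ earns $M_{ij}/n+O(n^{-2})$ more than playing $j$ and then $i$.

**Theorem 4.** (a) *If $x^*$ is locally unbeatable, and in particular if $G(f)=0$, there are weights $p_i\ge0$ with $\sum_{i\in I}p_ix_i^*=1$ and*

$$M_{ij}=p_ia_j-p_ja_i\qquad(i,j\in I). \tag{11}$$

(b) *Let $x^*$ be nondegenerate. If $m\le2$, it is locally unbeatable. If $I=\{0,1,2\}$, it is locally unbeatable when the numbers $M_{01},M_{12},M_{20}$ include a positive one and a negative one. It is not locally unbeatable when they are all positive or all negative.*

For positive weights, (11) implies that the better order of any two arms is decided by an index $a_i/p_i$, as in the scheduling rule of Smith (1956). A gradient structure gives $p_i=1$. For three arms, the obstruction is a cycle in these pairwise comparisons. For four or more, (11) also imposes equations, since it forces $M$ to have rank at most two.

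Proof: For $i\in I$ we have $0=D_iq(x^*)=a_i+\langle x^*,D_if(x^*)\rangle$. Together with $\sum_ix_i^*D_if(x^*)=0$, this gives

$$\Omega(e^i-x^*,e^j-x^*)=M_{ij}+a_i-a_j,\qquad\sum_{i\in I}x_i^*M_{ij}=a_j. \tag{12}$$

The relation $p_i=1+\eta(e^i-x^*)$ matches linear forms $\eta$ on $E_I$ with vectors $p$ such that $\langle p,x^*\rangle=1$. By (12), the conclusion of (a) is equivalent to the existence of $\eta$ with

$$\Omega=\eta\wedge a\ \text{ on }E_I,\qquad 1+\eta(e^i-x^*)\ge0\quad(i\in I). \tag{13}$$

(a) Let $u\in E_I$ satisfy $a(u)\ge0$. Let $v\in N$ be such that $x^*+v$ has positive coordinates on $I$. Choose $L$ so large that the same is true of $x^*\pm u/L$ and $x^*-v/L$. For $\sigma>0$, run the parallelogram $0,\sigma u,\sigma u+v,v$, spending times $L\sigma,1,L\sigma,L$ on its four sides. Then $\min a(\xi)=0$, and by (9)

$$T\gamma=\sigma\big[\Omega(u,v)-(1+L\sigma)a(u)\big].$$

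Lemma 3 and local unbeatability force $\gamma\le0$. Letting $\sigma\to0$, and using continuity in $v$, we get

$$\Omega(u,v)\le a(u)\quad\text{whenever } u\in E_I,\ a(u)\ge0,\ v\in N,\ x^*+v\in\Delta. \tag{14}$$

Applying this to $\pm u\in N$ shows that $\Omega$ vanishes on $N$. If $N=E_I$, take $\eta=0$.

Otherwise choose $u_0\in E_I$ with $a(u_0)=1$, and put $\eta=\Omega(\cdot,u_0)$ on $N$. By (14), $-\eta$ is dominated on $N$ by the gauge of $(\Delta-x^*)\cap E_I$. The Hahn–Banach theorem extends $\eta$ to $E_I$ with the same bound, which is the inequality in (13). The forms $\Omega$ and $\eta\wedge a$ agree on $N\times N$ and on $N\times\{u_0\}$, so they agree on $E_I$.

(b) Suppose first that $I=\{0,1,2\}$. In both cases of the statement, $k=(M_{12},M_{20},M_{01})$ spans the kernel of $M$. Equation (11) implies $\langle p,k\rangle=0$. This is impossible when the coordinates of $k$ have the same strict sign, so the last assertion follows from (a).

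Suppose that $k$ has coordinates of both signs. Choose $p$ with positive coordinates such that $\langle p,k\rangle=0$ and $\langle p,x^*\rangle=1$. By (12), the antisymmetric matrix $(M_{ij}-p_ia_j+p_ja_i)$ annihilates the independent vectors $k$ and $x^*$, so it is zero. Thus (13) holds with strict inequalities. Also $a\ne0$ on $E_I$, since $M\neq0$.

*On the face.* We construct, near $x^*$ in the face, a $C^1$ function $\lambda$ and a $C^2$ function $V$ with

$$\omega=\lambda\,dV,\qquad\lambda(x^*)=1,\qquad1+D_i\lambda(x^*)>0\quad(i\in I).$$

For $m\le2$, take $\lambda=1$. For $m=3$, $\omega$ is a nonvanishing 1-form in two variables. The flow box theorem gives $\lambda,V$ with the first two properties and $V(x^*)=0$. Then $d\lambda(x^*)\wedge a=\Omega=\eta\wedge a$, so $d\lambda(x^*)=\eta+ta$ for some real $t$. Replace $V$ by $V+tV^2/2$ and $\lambda$ by $\lambda/(1+tV)$. Now $d\lambda(x^*)=\eta$, which gives the third property.

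*Off the face.* Extend $\lambda$ and $V$ by composing with $x\mapsto x^*+\Pi(x-x^*)$. Then $D_j\lambda(x^*)=0$ for $j\notin I$. So condition (i) of Theorem 3 holds near $x^*$ for all arms. Put

$$R_i(x)=\omega_x(e^i-x)/\lambda(x)-D_iV(x).$$

For $i\in I$ this $C^1$ function vanishes on the face. Hence there are constants $c_{ji}$ with

$$R_i(x)=\sum_{j\notin I}c_{ji}x_j+o(r(x))\qquad\text{as }x\to x^*.$$

The identity $\sum_{i=0}^dx_iR_i(x)=0$ gives $\sum_{i\in I}c_{ji}x_i^*=-R_j(x^*)$ for $j\notin I$. Define

$$h_j(x)=\sum_{i\in I}\big(c_{ji}+2R_j(x^*)\big)x_i,\qquad P(x)=\sum_{j\notin I}x_j\big(h_j(x)+\epsilon\big),$$

so that $h_j(x^*)=R_j(x^*)$. For $i\in I$,

$$D_iP(x)=\sum_{j\notin I}x_j\big(h_j(e^i)-2h_j(x)-\epsilon\big)=R_i(x)-\epsilon r(x)+o(r(x)).$$

For $j\notin I$ we have $D_jP(x^*)=R_j(x^*)+\epsilon$. Nondegeneracy gives (7) near $x^*$, as in Lemma 1. Take $0<\epsilon<c_0$. Then, near $x^*$ and for every arm $i$,

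$$f_i-\lambda D_i(V+P)=q+\lambda(R_i-D_iP)\le Q^* .$$

Theorem 3, with $U=0$ and $V+P$ in place of $V$, shows that $x^*$ is locally unbeatable. **QED**

The gradient hypothesis involves only the differences $f_i-f_j$. It therefore gives $G(f+h\mathbf 1)=0$ for every continuous function $h$ added to all the payoffs, where $\mathbf 1=(1,\dots,1)$. For affine payoffs we can say exactly when this conclusion holds.

**Theorem 5.** *Let $f(x)=Ax$, where $A$ is any square matrix. The following are equivalent.*

(i) *$G(f+h\mathbf 1)=0$ for every continuous $h:\Delta\to\mathbf R$.*

(ii) $G(f-q\mathbf 1)=0$.

(iii) *There are numbers $\mu_i\ge\lambda_i\ge0$, with the $\mu_i$ not all zero, such that for all $i,j,k,l$*

$$\mu_l\,(A_{ji}+A_{kj}+A_{ik}-A_{ij}-A_{jk}-A_{ki})=\det\begin{pmatrix}1&1&1\\ \lambda_i&\lambda_j&\lambda_k\\ A_{il}&A_{jl}&A_{kl}\end{pmatrix}.$$

After normalizing $\sum_l\mu_l=1$, condition (iii) is a linear feasibility problem. The gradient structure is the case $\lambda=0$.

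Proof: Here $\Omega$ is constant and $\omega_x$ is affine in $x$. Write $\lambda(x)=\sum\lambda_ix_i$ and $\mu(x)=\sum\mu_ix_i$. The equations in (iii) are equivalent to

$$\mu(x)\,\Omega=d\lambda\wedge\omega_x\quad\text{on }E,\text{ for all }x\in\Delta, \tag{15}$$

as one sees by evaluating at $x=e^l$ on the pair $(e^j-e^i,e^k-e^i)$. If $\Omega=0$, then $\omega$ is exact and all three statements hold. Assume $\Omega\ne0$. Clearly (i) implies (ii).

(ii) $\Rightarrow$ (iii). The map $f-q\mathbf 1$ has the same $\omega$ as $f$, and every point of $\Delta$ is a maximizer for it. By Theorem 4(a), in the form (13), each interior point $x$ has a linear form $\eta_x$ with

$$\Omega=\eta_x\wedge\omega_x,\qquad1+\eta_x(x'-x)\ge0\quad(x'\in\Delta).$$

So the kernel $Z$ of $\Omega$ has codimension two in $E$, and $\eta_x$ and $\omega_x$ vanish on $Z$. Fix a complement of $Z$ in $E$. It contains a unique vector $u(x)$, affine in $x$, with

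$$\omega_x=\Omega(\cdot,u(x)).$$

For interior $x$ we have $\omega_x\ne0$ and $\omega_x(u(x))=0$. Hence $u(x)\notin Z$ and $\eta_x(u(x))=-1$.

The affine function $1+\eta_x(\cdot-x)$ is positive on $\mathrm{int}\,\Delta+Z$ and vanishes at $x+u(x)$. Therefore the convex sets

$$\mathrm{int}\,\Delta+Z\qquad\text{and}\qquad\{x+u(x):x\in\mathrm{int}\,\Delta\}$$

are disjoint. The first is open in the affine hull of $\Delta$. So some affine function $\lambda$ is positive on the first and nonpositive on the second. In particular $d\lambda$ vanishes on $Z$. Put

$$\mu(x)=-d\lambda(u(x))=\lambda(x)-\lambda(x+u(x)).$$

Then $\mu$ is affine and $\mu\ge\lambda>0$ on $\mathrm{int}\,\Delta$. For interior $x$, the two sides of (15) vanish when one argument is in $Z$, and they agree when one argument is $u(x)$. Since $Z+\mathbf Ru(x)$ is a hyperplane of $E$, these alternating forms are equal. By continuity we obtain (iii).

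(iii) $\Rightarrow$ (i). Fix an interior point $x^0$ and put $V(x)=\langle Ax^0,x\rangle/\mu(x^0)$. By (15), $\Omega=d\lambda\wedge dV$. Hence $d\lambda\ne0$, and $\omega-\lambda\,dV$ is closed, say equal to $dU$. Using (15) again,

$$d\lambda\wedge dU=(\mu-\lambda)\,d\lambda\wedge dV .$$

Thus $dU=(\mu-\lambda)\,dV$ on $\ker d\lambda$. Since $\lambda$ and $V$ are affine and $\mu\ge\lambda$, integration along segments gives condition (ii) of Theorem 3. Condition (i) of that theorem holds because $\lambda+D_i\lambda=\lambda_i$. Finally, (3) gives

$$f_i+h\le\max_\Delta(q+h)+D_iU+\lambda D_iV .$$

Theorem 3 now shows that $G(f+h\mathbf 1)=0$. **QED**

### Proof of Theorem 2

Suppose (2) holds. Put $\ell(x)=\sum\ell_ix_i$ and $\nu(x)=\sum\ell_ir_ix_i$. Then

$$f_i=\ell^2D_i(\nu/\ell),\qquad \ell^2+D_i(\ell^2)=\ell\,(2\ell_i-\ell)\ge0 .$$

Theorem 3 applies with $\lambda=\ell^2$, $V=\nu/\ell$, $U=0$ and $c=0$. So $G(f)=0$.

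Conversely, suppose $G(f)=0$. Let $\alpha(u,v)=\langle Au,v\rangle$, an alternating form on $\mathbf R^{d+1}$. On $E$ we have $\omega_x=\alpha(x,\cdot)$ and $\Omega=2\alpha$. If $\Omega=0$, then $A_{ij}=A_{i0}-A_{j0}$ and (2) holds with $\ell_i=1$.

Otherwise, since $q=0$, statement (ii) of Theorem 5 holds. Take $Z$, $u(x)$ and $\lambda$ from its proof. For interior $x$, the point $o=x+2u(x)$ satisfies $\alpha(o,v)=0$ for $v\in E$, and $\alpha(o,o)=0$. So $o\in\ker\alpha$. Also $Z\subset\ker\alpha$, because every $\omega_x$ vanishes on $Z$. The space $Z+\mathbf Ro$ has codimension two in $\mathbf R^{d+1}$ and $\alpha\ne0$, so this space is $\ker\alpha$.

It follows that $o$ does not depend on $x$ modulo $Z$, and that $k=-\lambda(o)$ is a constant. The inequality $\lambda(x+u(x))\le0$ reads $\lambda(x)\le k$. Hence $k>0$ and $0\le\lambda_i\le k$. The numbers $\ell_i=1+\lambda_i/k$ lie in $[1,2]$, and the linear form $\ell(x)=\sum\ell_ix_i$ vanishes on $Z$ and at $o$. As $\alpha$ has rank two, $\alpha=\ell\wedge\nu$ for some linear form $\nu$. Therefore

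$$A_{ij}=\alpha(e^j,e^i)=\ell_j\nu_i-\ell_i\nu_j,$$

which is (2) with $r_i=\nu_i/\ell_i$. **QED**
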